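# An elementary proof that full voltage is time-optimal for an electric car without state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum time control problem of an electric solar car starting from rest, with the dynamics and parameter values of Cots. Without state constraints, the constant maximal control is shown to be the unique minimizer for every positive target distance. The earlier argument combined geometric control with numerical integration from a grid of terminal states. It is replaced here by a comparison identity, an invariant ellipse and an elementary speed bound, all checkable by hand. The same control remains optimal under the bounds 1200 A and 120 km/h. If the drag is a nondecreasing $C^1$ function of the signed speed, vanishing at zero, the unconstrained result holds for all positive parameters for which the target can be reached.

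**AMS Subject Classification.** 49K15, 34C11, 93C15.

**Keywords.** Minimum time control; electric car; increment formula; invariant ellipse.

## Introduction

This article deals with a car driven by a direct current motor. Its state consists of the current $i$, the position $\alpha$ and the angular velocity $\omega$ of the motor. The control $u(t)\in[-1,1]$ is the applied fraction of the battery voltage. The equations of motion are

$$
\begin{aligned}
L_m\,\frac{di}{dt}&=-R_m i-K_m\omega+V_{\rm alim}\,u,\qquad \frac{d\alpha}{dt}=\frac r{K_r}\,\omega,\\
\frac{d\omega}{dt}&=-\frac{K_r}{r}\,gK_f+\frac{K_r^2K_m}{r^2M}\,i-\frac{\rho SC_x\,r}{2K_rM}\,\omega^2,
\end{aligned}
\tag{1}
$$

with the parameters of Table 1. The physical drag is proportional to $|\omega|\omega$, but the analysis of Cots [1] is carried out with $\omega^2$. We treat both laws, and we assume nothing about the sign of $\omega$.

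| $L_m$ | $R_m$ | $K_m$ | $V_{\rm alim}$ | $r$ | $K_r$ | $g$ | $K_f$ | $M$ | $\rho$ | $S$ | $C_x$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 0.05 | 0.03 | 0.27 | 150 | 0.33 | 10 | 9.81 | 0.03 | 250 | 1.293 | 2 | 0.4 |

*Table 1. The solar car of [1, Table 3], in SI units.*

Energy minimization for this vehicle was studied in [4, 7], and time minimization in [1]. The global optimality result of the latter paper is [1, Proposition 2.11]. It states that, without state constraints, the trajectory $\gamma_+$ generated by $u\equiv1$ is the fastest way to cover 100 m from rest. The numerical continuations of [1] all start from this result. It is not a plain monotonicity statement: current and speed form a weakly damped oscillator, so raising the voltage can lower the speed at a later time.

The argument in [1] uses the maximum principle, Lie brackets and Kupka's classification of fold points to identify the last arc. Switchings are then excluded by integrating the extremal flow backwards from a grid of terminal states in a box, and reading the sign of the switching function on a plot. We know of no other proof.

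We compare $\gamma_+$ directly with an arbitrary trajectory. The distance lost by the competitor is the integral of $1-u$ against a weight, and this weight is positive because the adjoint system that defines it stays inside a fixed ellipse. The proof needs no existence theorem for minimizers, no study of extremals and no numerical integration. It also yields uniqueness and covers every target distance.

The tools have well-known origins. Increment formulas go back to Rozonoer [6]; see [5, 8] for exact versions. Invariant ellipsoidal cones were used to certify positive impulse responses of time-invariant systems by Grussler and Rantzer [3], and cone invariance for linearized dynamics is the subject of [2]. The function in Section 4 is modelled on the one in Sonin's theorem [9, §7.31]. Our contribution is to find explicit certificates that work along all trajectories of the car.

Section 1 states the problem, and Section 2 contains the whole proof of the main theorem. The next two sections are complements: Section 3 treats the state bounds and Section 4 the drag $|\omega|\omega$. Section 5 concludes.

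## 1. The mathematical model and the optimal control problem

### 1.1. Notation

We write $\varphi^\pm:=\max(\pm\varphi,0)$ and $(\varphi*\psi)(t):=\int_0^t\varphi(t-s)\psi(s)\,ds$. Integrals without limits are over $[0,\infty)$. A *control* is a measurable function with values in $[-1,1]$. The subscript $+$ marks the trajectory $\gamma_+$.

### 1.2. Electric car model

Set $k:=K_mK_r/r$, $v:=r\omega/K_r$ and $j:=ki/M$, so that $v$ is the speed in m/s. Starting from rest, system (1) becomes

$$
j'=-aj-bv+cu,\qquad v'=j-f-D(v),\qquad \alpha'=v,\qquad j(0)=v(0)=\alpha(0)=0,
\tag{2}
$$

where $D(v)=d\,v^2$ and

$$
\begin{gathered}
a=\frac{R_m}{L_m}=\frac35,\qquad b=\frac{k^2}{L_mM}=\frac{648}{121},\qquad c=\frac{kV_{\rm alim}}{L_mM}=\frac{1080}{11},\\
f=gK_f=0.2943,\qquad d=\frac{\rho SC_x}{2M}=0.0020688.
\end{gathered}
\tag{3}
$$

Note that $b>5$ and $c/b=55/3$. The law $D(v)=dv^2$ and the values (3) are in force in Sections 2 and 3, unless stated otherwise.

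**Definition 1.1.** Given $\alpha_f>0$, problem $(P_{\rm tmin})$ is to minimize $t_f>0$ over all controls whose trajectory (2) satisfies $\alpha(t_f)=\alpha_f$. The problem *with state constraints* also requires $|i|\le i_{\max}$ and $3.6\,|v|\le v_{\max}$ on $[0,t_f]$.

The case study of [1] is $\alpha_f=100$. The coordinates used there are constant multiples of $(j,\alpha,v)$.

## 2. Analysis of problem $(P_{\rm tmin})$ without state constraints

### 2.1. A comparison identity

For a continuous function $q$ on $[0,T]$, let $(P,Q)$ be the solution of the linear system

$$
P'=Q-aP,\qquad Q'=1-bP-qQ,\qquad P(0)=Q(0)=0.
\tag{4}
$$

The first lemma holds for any parameters and any drag law.

**Lemma 2.1.** *Let $\gamma_+$ and the trajectory $(j,v,\alpha)$ of a control $u$ be defined on $[0,T]$. Let $q$ be continuous and satisfy*

$$D(v_+(t))-D(v(t))=q(T-t)\,\big(v_+(t)-v(t)\big),\qquad t\in[0,T].$$

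*Then*

$$
\alpha_+(T)-\alpha(T)=c\int_0^TP(T-t)\,\big(1-u(t)\big)\,dt.
\tag{5}
$$

*Proof.* The differences $x:=\alpha_+-\alpha$, $y:=v_+-v$ and $z:=j_+-j$ satisfy

$$x'=y,\qquad y'=z-qy,\qquad z'=-az-by+c(1-u).$$

Here and in the next line, $q$, $P$, $Q$, $P'$ and $Q'$ are evaluated at $T-t$. Almost everywhere,

$$
\frac d{dt}(x+Pz+Qy)=(Q-aP-P')\,z+(1-bP-qQ-Q')\,y+cP(1-u)=cP(1-u).
$$

The function $x+Pz+Qy$ vanishes at $t=0$ and equals $x(T)$ at $t=T$. Integrating gives (5). ∎

### 2.2. An invariant ellipse

**Lemma 2.2.** *If $-0.44\le q\le3$ on $[0,T]$, then $P>0$ on $(0,T]$.*

*Proof.* Let
$$E:=Q^2-PQ+bP^2-2P.$$
By (4) with $a=3/5$, we have $E'=-(2q+1)Q^2+(q+0.6)PQ-0.2\,bP^2+0.2\,P$. Therefore

$$
E'+\frac{E}{10}=-\Big[(2q+0.9)\,Q^2-(q+0.5)\,PQ+\frac b{10}\,P^2\Big].
$$

Since $b>5$, the quadratic form in brackets is positive definite whenever $(q+0.5)^2<2(2q+0.9)$. This inequality holds at $q=-0.44$ and at $q=3$, hence in between by convexity.

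Thus $e^{s/10}E(s)$ is nonincreasing, and it starts at $0$. It decreases strictly for small $s>0$, because $Q'(0)=1$. So $E<0$ on $(0,T]$, that is,
$$2P>Q^2-PQ+bP^2\ge0.\qquad ∎$$

### 2.3. A bound on the speed

It remains to keep $q$ in the range of Lemma 2.2. The classical estimate of a forced oscillator by the integrals of its impulse responses is enough.

**Lemma 2.3.** *For every control, the trajectory exists for all $t\ge0$, $j$ is bounded and $|v|<150$. Moreover $v_+>-57$.*

*Proof.* Put $\lambda:=a/2=0.3$, $\Omega:=\sqrt{b-\lambda^2}\in(2.29,\,2.3)$ and

$$
G(t):=e^{-\lambda t}\,\frac{\sin\Omega t}{\Omega},\qquad N(t):=G'(t)+aG(t)=e^{-\lambda t}\Big(\cos\Omega t+\frac\lambda\Omega\sin\Omega t\Big).
$$

Then $N'=-bG$. Regarding $h:=f+dv^2$ as a second input in (2), variation of constants gives

$$
v=c\,G*u-N*h,\qquad\text{and in particular}\qquad v_+=\frac cb\,(1-N)-N*h_+.
\tag{6}
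$$

A shift of time by $\tau:=\pi/\Omega$ multiplies $G$ and $N$ by $-\theta$, where $\theta:=e^{-\lambda\tau}<2/3$. The successive extrema of $N$ are $N(n\tau)=(-\theta)^n$. Hence

$$
-\theta\le N\le1,\qquad b\int|G|=\int|N'|=\frac{1+\theta}{1-\theta}<5.
\tag{7}
$$

The zeros of $N$ are $t_0+n\tau$, where $t_0\in(\tau/2,\tau)$ and $\sin\Omega t_0=\Omega/\sqrt b$. The function $G-(a/b)N$ is a primitive of $N$. It equals $-a/b$ at $0$ and $(-\theta)^nm$ at $t_0+n\tau$, where
$$m:=e^{-\lambda t_0}/\sqrt b<\sqrt{\theta/b}<0.353.$$
Summing over the intervals on which $N$ has constant sign, we obtain

$$
\int N^-=\frac m{1-\theta}<1.06,\qquad \int N^+=\frac ab+\frac m{1-\theta}<1.2.
\tag{8}
$$

Suppose that $|v|\le150$ on $[0,t]$. Then $0<h<47$ there, and (6)–(8) give

$$|v(t)|\le5\cdot\frac{55}3+1.2\cdot47<149.$$

By continuity, $|v|$ never reaches $150$. The first equation of (2) then bounds $j$, so the trajectory is global. Finally, $N\le1$ and (6) give $v_+\ge-1.2\cdot47>-57$. ∎

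### 2.4. Optimality of the $\gamma_+$ trajectory

**Theorem 2.4.** *Consider system (1) with the values of Table 1, starting from rest and without state constraints. For every control $u$ and every $T>0$,*
$$\alpha(T)\le\alpha_+(T),$$
*with equality only if $u=1$ almost everywhere on $[0,T]$. For every $\alpha_f>0$, the trajectory $\gamma_+$, stopped when it first reaches $\alpha_f$, is the unique solution of $(P_{\rm tmin})$.*

*Proof.* Apply Lemma 2.1 with $q(T-t):=d\,(v_+(t)+v(t))$. By Lemma 2.3,
$$-0.44<-207\,d<q<300\,d<3.$$
Lemma 2.2 gives $P>0$ on $(0,T]$, and the first assertion follows from (5).

By (2), $(j_++av_++b\alpha_+)'=c-ah_+>98-0.6\cdot47>0$. Since $j_+$ and $v_+$ are bounded, $\alpha_+\to\infty$. So $\gamma_+$ reaches $\alpha_f$ at a first time $\bar t_f$.

If a control $u$ reaches $\alpha_f$ at time $t_f$, then $\alpha_+(t_f)\ge\alpha_f$, and hence $t_f\ge\bar t_f$. If $t_f=\bar t_f$, we are in the equality case, and $u=1$ almost everywhere. ∎

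For $\alpha_f=100$, this proves [1, Proposition 2.11].

**Remark 2.5.** When $u\equiv1$, system (4) is the adjoint system of the maximum principle in reversed time, and $P$ is a positive multiple of the switching function. Using the slope of a chord of $D$ in place of its derivative makes (5) exact. This is why positivity of $P$ gives global optimality at once.

## 3. Analysis of problem $(P_{\rm tmin})$ with state constraints

Adding constraints only removes competitors. Hence $\gamma_+$ is the unique solution of the constrained problem whenever it satisfies the constraints. We check this for the bounds that appear in the proof of [1, Proposition 2.11].

**Proposition 3.1.** *For the values of Table 1, $\gamma_+$ satisfies $|i|<1200$ and $3.6\,|v|<120$ at all times. It is therefore the unique solution of $(P_{\rm tmin})$ with state constraints whenever $i_{\max}\ge1200$, $v_{\max}\ge120$ and $\alpha_f>0$.*

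*Proof.* As long as $|v_+|\le100/3$, we have $0<h_+<2.6$. Then (6)–(8) give

$$-1.2\cdot2.6\le v_+\le\frac{55}3\cdot\frac53+1.06\cdot2.6<33.32.$$

By continuity, $|v_+|<100/3$ and $h_+<2.6$ at all times.

Variation of constants also gives $j_+=cG+b\,G*h_+$. We have $c/\Omega<42.9$, and the extrema of $N$ show that $b\int G^\pm\le1/(1-\theta)<3$. For $t\ge\tau$ it follows that
$$|j_+|<\tfrac23\cdot42.9+3\cdot2.6<39.$$

On $[0,\tau]$ we have $G\ge0$, so

$$0\le j_+\le cG+2.6\,(1-N)=2.6+Ae^{-\lambda t}\sin(\Omega t-\delta),$$

with $\delta\in(0,\pi/2)$ and $0<A<\sqrt{42.9^2+2.6^2}<43$. Now $\lambda/\Omega>1/8$. On $[0,\pi]$, the function $e^{-\xi/8}\sin\xi$ is largest at $\xi=\arctan8>1.4$, so it stays below $e^{-0.175}<0.84$. Thus $j_+<2.6+43\cdot0.84<39$.

In both cases, $|i_+|=\frac{275}9|j_+|<1200$. ∎

## 4. Monotone drag and arbitrary parameters

For the physical law $D(v)=d|v|v$, the slope $q$ is nonnegative. In that case no speed bound and no numerical value is needed.

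**Lemma 4.1.** *Let $a,b>0$ be arbitrary, and let $q\ge0$ be continuous on $[0,T]$. Then the solution of (4) satisfies $P>0$ on $(0,T]$.*

*Proof.* We have $P''=1-bP-qQ-aP'$. In particular $P''(0)=1$, so $P>0$ for small $s>0$. Suppose that $P$ has a first positive zero $s_1\le T$. On $[0,s_1]$ define

$$
W:=bP^2-2P+\begin{cases}(Q-aP)^2&\text{if }Q\ge aP,\\ 0&\text{if }0\le Q\le aP,\\ (Q-aP)^2-a^2P^2&\text{if }Q\le0.\end{cases}
$$

The formulas agree where the cases overlap, so $W$ is Lipschitz. Almost everywhere, its derivative in the three cases is, respectively,

$$
-2P'(qQ+aP'),\qquad 2(bP-1)P',\qquad -2(a+q)\,QP'.
$$

Recall that $P'=Q-aP$ and $P\ge0$. The first and third expressions are therefore nonpositive, and the third is negative when $Q<0$. The second is nonpositive when $W>0$, because then $bP>2$ and $P'\le0$. Since $W(0)=0$, it follows that $W\le0$ on $[0,s_1]$.

Now $Q(s_1)=P'(s_1)\le0$, and if $Q(s_1)=0$ then $Q'(s_1)=1$. Either way, $Q<0$ just before $s_1$. So $W$ decreases strictly there, and $W(s_1)<0$. This contradicts $W(s_1)=Q(s_1)^2$. ∎

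**Proposition 4.2.** *In (2), let $a,b,c>0$ and $f\ge0$, and let $D$ be nondecreasing and $C^1$ on $\mathbb R$, with $D(0)=0$. If some control reaches $\alpha_f>0$, then $\gamma_+$ is the unique solution of $(P_{\rm tmin})$ without state constraints. If $c>af$, every $\alpha_f>0$ is reached. In particular, this applies to Table 1 with the drag $|\omega|\omega$.*

*Proof.* All trajectories are global, because $(j^2+bv^2)'\le2c|j|+2bf|v|$. Apply Lemmas 2.1 and 4.1 with

$$q(T-t):=\int_0^1D'\big((1-\sigma)v(t)+\sigma v_+(t)\big)\,d\sigma\ge0.$$

We get $\alpha(T)\le\alpha_+(T)$, with equality only if $u=1$ almost everywhere. Hence $\gamma_+$ reaches every reachable $\alpha_f>0$, and it does so strictly before any other control.

If $c>af$, there is $v_*>0$ with $bv_*+aj_*=c$, where $j_*:=f+D(v_*)$. Since $D$ is nondecreasing,

$$\big((j_+-j_*)^2+b(v_+-v_*)^2\big)'\le-2a(j_+-j_*)^2.$$

So $j_+-j_*$ is bounded and square integrable. Integrating the first equation of (2) and using the Cauchy–Schwarz inequality, we find

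$$b\,(\alpha_+(t)-v_*t)=-j_+(t)-a\int_0^t(j_+-j_*)\,ds=O(1+\sqrt t).$$

Thus $\alpha_+\to\infty$. ∎

## 5. Conclusion

For the solar car of [1] without state constraints, the optimality of $\gamma_+$ follows from identity (5), one quadratic function and a rough speed bound (Section 2). The result persists under the bounds 1200 A and 120 km/h (Section 3). With a monotone drag, the unconstrained result no longer depends on the parameter values, provided the target is reachable (Section 4).

We have not addressed tighter bounds that $\gamma_+$ violates. For those, [1] derives junction conditions and computes a synthesis of extremals, without claiming its global optimality.

## References

[1] O. Cots, Geometric and numerical methods for a state constrained minimum time control problem of an electric vehicle. *ESAIM: COCV* **23** (2017) 1715–1749. Statements are numbered as in arXiv:1903.04048.

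[2] F. Forni and R. Sepulchre, Differentially positive systems. arXiv:1405.6298.

[3] C. Grussler and A. Rantzer, On second-order cone positive systems. arXiv:1906.06139.

[4] A. Merakeb, F. Messine and M. Aidène, A branch and bound algorithm for minimizing the energy consumption of an electrical vehicle. *4OR* **12** (2014) 261–283.

[5] N. Pogodaev and M. Staritsyn, Super-duality and necessary optimality conditions of order "infinity" in optimal control theory. arXiv:2502.01274.

[6] L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimum systems, I–III. *Autom. Remote Control* **20** (1959).

[7] S. Sager, M. Claeys and F. Messine, Efficient upper and lower bounds for global mixed-integer optimal control. *J. Global Optim.* **61** (2015) 721–743.

[8] V. A. Srochko and V. G. Antonik, Sufficient optimality conditions for extremal controls based on functional increment formulas. *Russian Math. (Iz. VUZ)* **58**:8 (2014) 78–83.

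[9] G. Szegő, *Orthogonal Polynomials*, 4th edition. American Mathematical Society (1975).
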